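# THE COST OF SOLVING MULTIPLE LINEAR SYSTEMS WITH DRIFTING MATRICES AND A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a solver can gain by passing information between linear systems with different matrices. The matrices are symmetric, with eigenvalues in $[1/\kappa,1]$, and the systems have a common solution. They arrive one at a time. Each matrix can be applied to $m\le\sqrt\kappa$ vectors and is then lost. If consecutive matrices differ by at most $\delta$ in norm, we prove that, in the worst case over all dimensions, $\Theta(\kappa m^{-2}g^{-1}\log(1/\varepsilon))$ systems are necessary and sufficient for relative error $\varepsilon$. Here $g$ is $(m^2(\delta+\kappa\delta^2))^{-1/3}$ truncated to the interval $[1,\sqrt\kappa/m]$. The lower bound holds for all randomized methods with unlimited memory. A Chebyshev iteration with a new drift correction attains it in exact arithmetic. If instead all the matrices lie within $\Delta$ of one another, the same statement holds with $(m^2\Delta)^{-1/2}$ in the definition of $g$, up to a factor $\sqrt{\log\kappa}$. In particular, acceleration can survive changes in the matrix that are far larger than its least eigenvalue.

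**Key words.** multiple linear systems, Krylov space, Chebyshev iteration, recycling, matrix-vector complexity

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

Our subject is a sequence of linear systems

$$A^{(i)}x^{(i)}=b^{(i)},\qquad i=1,2,\dots,\tag{1}$$

whose matrices are real symmetric of order $n$ and satisfy

$$\kappa^{-1}I\preceq A^{(i)}\preceq I,\qquad \|A^{(i+1)}-A^{(i)}\|\le\delta,\qquad \|A^{(i)}-A^{(j)}\|\le\Delta .\tag{2}$$

Unmarked norms are 2-norms. The choice $\delta=1$ or $\Delta=1$ removes the corresponding restriction.

At *stage* $i$, a method receives $b^{(i)}$ and may multiply $A^{(i)}$ by $m$ vectors of its choice, one after another. It has no other access to the matrices. It knows $\kappa,\delta,\Delta$, and it may use unlimited memory, exact arithmetic, and random numbers. This models a real-time computation in which the matrix is a physical device, a network, or a data window that gets overwritten.

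Except in Corollary 3.3 and Theorem 4.3(b), we assume that all $x^{(i)}$ equal one vector $x$. This is the situation in noise-free system identification, and it isolates the effect of changing the matrix.

The simplest method restarts a Krylov iteration at each stage from the previous approximation. It needs $O(\kappa/m^2)$ stages per digit. If the matrix never changes, an uninterrupted iteration needs only $O(\sqrt\kappa/m)$. We ask how much of this gain is left when the matrix drifts.

In [1], Chan and Ng carried the seed method of [14, 2] over to different matrices, and found experimentally that it beats starting from the previous solution. Their error bound contains the term $\|(A^{(2)})^{-1}\|\,\|(A^{(2)}-A^{(1)})x^{(2)}\|$, which in general is small only if $\delta\ll1/\kappa$. Many recycling methods have followed; see [10, 15]. Iterations with inexact steps or products are analyzed in [5, 13]. Recently, Pasechnyuk-Vilensky and Takáč [11] studied Chebyshev acceleration under matrix variations smaller than the least eigenvalue.

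Lower bounds are known at the two extremes. For a fixed matrix, order $\sqrt\kappa$ products per digit are needed, by Nemirovski and Yudin [9] for deterministic methods and by [4, 12], following [3], for randomized ones. For arbitrarily changing networks, Kovalev et al. [6] showed that the dependence on the condition number of the network is linear. Metelev et al. [8] obtained lower bounds when the number of changing edges is limited. Bounds for tracking a moving minimizer are given in [7]. To our knowledge, the optimal rate has not been determined as a function of the size of the drift.

In this paper we determine it. Throughout,

$$\kappa\ge2,\qquad 1\le m\le\sqrt\kappa,\qquad 0<\delta,\Delta\le1,\qquad 0<\varepsilon\le1/8 .$$

Let $S$ be the least number of stages after which some method returns $y$ with $\|y-x\|\le\varepsilon\|x\|$, with probability at least $1/2$, for every $n$ and every input satisfying (2). Write $[u]=\min\{\max\{u,1\},\sqrt\kappa/m\}$ and put

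$$g_1=\Big[\big(m^2(\delta+\kappa\delta^2)\big)^{-1/3}\Big],\qquad g_2=\Big[(m^2\Delta)^{-1/2}\Big].\tag{3}$$

Theorems 3.2, 3.6, and 4.3 give

$$c\min\Big\{\frac1{g_1},\frac1{g_2}\Big\}\ \le\ \frac{m^2S}{\kappa\log(1/\varepsilon)}\ \le\ C\min\Big\{\frac1{g_1},\frac{\sqrt{\log_2\kappa}}{g_2}\Big\}.\tag{4}$$

Here and below, $c$ and $C$ are positive absolute constants, which may change from line to line unless they carry a subscript. When only consecutive differences are restricted, $g_2=1$ and (4) is sharp up to a constant factor. Table 1 shows the four resulting regimes for $m=1$.

TABLE 1. *Optimal order of the number of stages per digit, for $m=1$ and $\Delta=1$.*

| Drift | Stages per digit |
|---|---|
| $\delta\le\kappa^{-3/2}$ | $\kappa^{1/2}$ |
| $\kappa^{-3/2}\le\delta\le\kappa^{-1}$ | $\kappa\,\delta^{1/3}$ |
| $\kappa^{-1}\le\delta\le\kappa^{-1/2}$ | $\kappa^{4/3}\delta^{2/3}$ |
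| $\delta\ge\kappa^{-1/2}$ | $\kappa$ |

For general $m$ and $\Delta=1$, the fixed-matrix rate survives exactly when $\delta=O(m\kappa^{-3/2})$. Once $\delta\ge1/(m\sqrt\kappa)$, no reuse of information improves the worst-case bound for restarting by more than a constant factor.

Matrices that stay in a small ball behave differently. However fast they change, $O((\sqrt\kappa+\kappa\sqrt{\Delta\log\kappa})\log(1/\varepsilon))$ products suffice.

Section 2 derives the two methods, and section 3 proves the upper bounds. Section 4 constructs worst-case examples and proves the lower bound. Section 5 contains concluding remarks.

## 2. Derivation of the algorithms

Let $y$ be the current approximation, initially zero, and let $e=y-x$. One product with the current matrix $A$ gives the residual $r=Ay-b=Ae$.

Both methods are built from a Chebyshev *sweep* of length $\nu\ge2$. Given $r$, it sets $d_{-1}=d_0=0$ and computes

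$$d_{k+1}=2d_k-d_{k-1}+r-A_kd_k\quad(0\le k\le\nu-2),\qquad d=\frac1\nu\sum_{k=0}^{\nu-1}d_k .\tag{5}$$

This takes $\nu-2$ products. The residual $r$ is held fixed, while $A_k$ is whichever matrix is available at step $k$. Thus products with one matrix stand in for products with another, as in Projection Method II of [1]. The *restarted method* performs one sweep with $\nu=m+1$ at each stage and replaces $y$ by $y-d$.

If a sweep extends over several stages, the drift perturbs $\|e-d\|^2$ by a term linear in the vectors $(A_k-A)e$. A step in the direction $-(A_k-A)^2e$ would compensate for it. We cannot form that vector, because $A$ has been lost by the time $A_k$ arrives. We therefore replace the square by an iterated sum of increments, as in Itô's formula.

Fix an integer $h\ge1$. Divide a window of $3(h+1)$ stages into groups $j=0,\dots,h$ of three stages each. Let $B_j$ and $\tilde B_j$ be the first and second matrices of group $j$. The vector $y$ is unchanged during the window.

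1. At the first stage of group $j$, compute the residual $r_j=B_je$. Put $p_j=r_j-r_0$ and $v_j=(1-j/h)p_j$.
2. At the second stage of group $j\ge1$, compute $\tilde B_j(v_{j-1}-v_j)$.
3. Use the third stages of groups $0,\dots,h-1$ for one sweep with $r=r_0$ and $\nu=hm+1$.

Since $v_0=v_h=0$, the products in step 2 add up to

$$z=\sum_{j=1}^{h}\tilde B_j(v_{j-1}-v_j)=\sum_{j=0}^{h-1}(\tilde B_{j+1}-\tilde B_j)v_j .\tag{6}$$

At the end of the window we set

$$y\leftarrow y-d-\beta\nu^4z,\qquad\beta=6000 .\tag{7}$$

We call this *Method I*. It stores a bounded number of vectors. We take $h=\lfloor c_0g_1\rfloor$ with a small constant $c_0<1$, and use the restarted method if this gives $h=0$.

The second method uses only the bound $\Delta$. With a large constant $C_0$, put

$$\rho=\max\{\kappa^{-1},\,C_0\Delta\log_2\kappa\},\qquad M=A^{(1)}+\rho I .\tag{8}$$

If $\rho>1$ we again use the restarted method, so suppose that $\rho\le1$.

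The procedure $\mathrm{Solve}_k(f)$ approximates $M^{-1}f$ by $k$ rounds of iterative refinement, starting from $d=0$. A round computes $f-(A'+\rho I)d$ with the current matrix $A'$. It then applies to this vector a sweep of length $\nu=\lceil6/\sqrt\rho\,\rceil$, with every matrix shifted by $\rho I$, and adds the result to $d$.

Two Richardson steps with preconditioner $M$ amount to one step with $A$ replaced by $2A-AM^{-1}A$. This is the classical repeated squaring identity, and it nearly doubles the small eigenvalues of $M^{-1}A$. We use it recursively. Since $M^{-1}$ is applied inexactly, we add a little damping at each level, as in Krasnoselskii–Mann averaging. Let

$$J=\lfloor\log_2(\kappa\rho)\rfloor,\qquad\theta_J=1,\qquad\theta_j=\max\Big\{2^{-j},\,2^{(j+1-J)/2},\,\frac1{\log_2\kappa}\Big\}\quad(0\le j<J).$$

Let $G_0(y)$ be half the residual of $y$ in the current system. For $1\le j\le J$, the procedure $G_j(y)$ performs

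$$G'=G_{j-1}(y),\quad d=\mathrm{Solve}_{j+1}(G'),\quad G''=G_{j-1}(y-d),\quad\text{return }\frac{G'+G''}{1+\theta_j}.\tag{9}$$

*Method II* begins with one unshifted sweep of length $\nu$ for $r=-b^{(1)}$ and sets $y=-d$. It then repeats

$$y\leftarrow y-\mathrm{Solve}_{k_0}(G_J(y)),\tag{10}$$

where $k_0$ is a constant. Every product uses the matrix available at that moment.

## 3. Analysis of the methods

We first describe the effect of changing matrices on one sweep.

**LEMMA 3.1.** *Let $0\preceq A\preceq2I$ and $r=Ae$. Suppose that the symmetric matrices $E_k=A_k-A$ in (5) satisfy $\|E_k\|\le\eta\le\nu^{-2}$. Put $\omega(\lambda)=\min\{1,\nu^2\lambda\}$ and $D=\|\omega(A)e\|$. Then $e-d=q(A)e-\xi$, where the polynomial $q$ and the vector $\xi$ satisfy the following.*

(a) *On $[0,2]$ we have $|q|\le1-\omega/20$, $\ |1-q|\le3\omega$, and $\sqrt\lambda\,|q(\lambda)|\le\sqrt2/\nu$.*

(b) *We have $\|\xi\|\le3\nu^2\eta D$, $\ \|A^{1/2}\xi\|\le9\nu\eta D$, and*

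$$|e^T\xi|\le6\nu D\sum_{k=1}^{\nu-2}\|E_ke\|+12\nu^2\eta D^2 .$$

*Proof.* (a) Write $\lambda=4\sin^2(t/2)$ with $0\le t\le\pi/2$, and let

$$u_l(\lambda)=\frac{\sin lt}{\sin t}=\sum_{j=0}^{l-1}\cos\big((l-1-2j)t\big).$$

Let $d_k^0$ be the iterates obtained when all $E_k$ vanish. Then $d_k^0=\pi_k(A)e$, where

$$\pi_k(\lambda)=1-\frac{\cos((k+\frac12)t)}{\cos(t/2)}=\frac{2\sin((k+1)t/2)\sin(kt/2)}{\cos(t/2)} .$$

Hence $|\pi_k|\le3\omega$ for $0\le k<\nu$. Averaging over $k$ gives $q=u_\nu/\nu$ and $|1-q|\le3\omega$. Also $\sqrt\lambda\,|u_l|\le1/\cos(t/2)\le\sqrt2$ for all $l$.

If $\nu t\ge\pi$, then $|q|\le\pi/(2\nu t)\le1/2$. If $\nu t\le\pi$, then $q\ge0$. In that case the inequality $1-\cos a\ge2a^2/\pi^2$, valid for $|a|\le\pi$, gives

$$1-q\ge\frac{2(\nu^2-1)t^2}{3\pi^2}\ge\frac{\nu^2\lambda}{20}.$$

(b) The vector $\xi$ is the average of

$$\xi_k=d_k-d_k^0=-\sum_{j=1}^{k-1}u_{k-j}(A)E_jd_j .\tag{11}$$

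Since $|u_l|\le l$, we have $\|\xi_k\|\le\frac12\nu^2\eta\max_j\|d_j\|$. Together with $\|d_k^0\|\le3D$, this gives $\max_j\|d_j\|\le6D$. The two norm bounds now follow from (11).

For $l\le\nu$, the cosine sum gives $0\le l-u_l\le l\min\{2,l^2\lambda/2\}\le2\nu\omega$. Therefore

$$\|E_ju_l(A)e\|\le\nu\|E_je\|+2\nu\eta D .$$

Taking the inner product of (11) with $e$ proves the last bound. $\square$

If $A\succeq\kappa^{-1}I$, then $q^2\le|q|$ and $\omega^2\le\omega$ give

$$\|q(A)e\|^2\le\Big(1-\frac{\min\{1,\nu^2/\kappa\}}{40}\Big)\|e\|^2-\frac{D^2}{40}.\tag{12}$$

In particular, each stage of the restarted method multiplies $\|e\|^2$ by at most $1-m^2/(40\kappa)$.

### 3.1. The two kinds of drift

*Case 1.* Consecutive matrices are close.

**THEOREM 3.2.** *Assume (2) and a common solution. If $c_0$ is sufficiently small, Method I reaches relative error $\varepsilon$ within $C\kappa m^{-2}g_1^{-1}\log(1/\varepsilon)$ stages.*

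*Proof.* If $h=0$, then $g_1<1/c_0$ and the bound for the restarted method suffices. Otherwise $g_1>1$, and (3) gives

$$hm\le\sqrt\kappa,\qquad h^3m^2(\delta+\kappa\delta^2)\le c_0^3 .\tag{13}$$

Consider one window. Any two of its matrices differ by at most $\eta=6h\delta$. Put $A=B_0$ and

$$\alpha=\nu^2\eta,\qquad R^2=\frac1h\sum_{j=1}^h\|p_j\|^2,\qquad X=\nu^2R,\qquad V=\nu^4h\delta^2\|e\|^2 .$$

Since $\nu\le2hm$, we have $\alpha\le24c_0^3$, so Lemma 3.1 applies.

We first estimate the correction. The second expression in (6) gives $\|z\|\le3h\delta R$. We also have $\|p_{j+1}-p_j\|\le3\delta\|e\|$, and hence

$$\|v_{j-1}-v_j\|\le\|p_j-p_{j-1}\|+\|p_j\|/h\le6\delta\|e\| .$$

Take the inner product of the first expression in (6) with $e$. Replacing each $\tilde B_je$ by $B_je=r_0+p_j$ changes the result by at most $6h\delta^2\|e\|^2$. The terms containing $r_0$ then cancel. What remains is

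$$\sum_{j=0}^{h-1}\Big(1-\frac jh\Big)p_j^T(p_{j+1}-p_j)=\frac{R^2}2-\frac12\sum_{j=0}^{h-1}\Big(1-\frac jh\Big)\|p_{j+1}-p_j\|^2,$$

where we used $2p^T(p'-p)=\|p'\|^2-\|p\|^2-\|p'-p\|^2$ and summed by parts. Thus $\zeta=\nu^4z$ satisfies

$$\|\zeta\|\le\alpha X,\qquad e^T\zeta\ge\tfrac12X^2-11V .\tag{14}$$

Next we estimate the sweep. A product made in group $j$ has $\|E_ke\|\le\|p_j\|+2\delta\|e\|$. Therefore $\sum_k\|E_ke\|\le\nu(R+2\delta\|e\|)$, and Lemma 3.1 gives

$$\|\xi\|\le3\alpha D,\qquad|e^T\xi|\le6D(X+2\sqrt V)+12\alpha D^2 .\tag{15}$$

By (7), the new error is $e'=q(A)e-w$ with $w=\xi+\beta\zeta$. Since $\|e-q(A)e\|\le3D$,

$$\|e'\|^2\le\|q(A)e\|^2-2e^Tw+6D\|w\|+\|w\|^2 .$$

Substituting (12), (14), and (15), we obtain

$$\|e'\|^2\le\Big(1-\frac{h^2m^2}{40\kappa}\Big)\|e\|^2-\frac{D^2}{40}-\beta X^2+12DX+24D\sqrt V+22\beta V+C\alpha(D^2+X^2).$$

Now $12DX\le D^2/160+5760X^2$ and $24D\sqrt V\le D^2/160+23040V$. Since $\beta=6000$, the total coefficients of $D^2$ and $X^2$ are negative when $c_0$ is small. Finally, (13) gives $V\le16c_0^3h^2m^2\kappa^{-1}\|e\|^2$. Hence, for small $c_0$,

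$$\|e'\|^2\le\Big(1-\frac{h^2m^2}{80\kappa}\Big)\|e\|^2 .\tag{16}$$

A window has at most $6h$ stages, and $h\ge c_0g_1/2$. $\square$

The proof explains both terms of $\delta+\kappa\delta^2$. The first controls $\alpha$, which measures the total drift in a window. The second controls $V$, which measures the sum of the squared increments.

**COROLLARY 3.3.** *Assume (2), but let the solutions move, with*

$$\|x^{(i+1)}-x^{(i)}\|\le\sigma,\qquad\|A^{(i)}(x^{(i+1)}-x^{(i)})\|\le\sigma' .\tag{17}$$

*Then the approximation $y^{(i)}$ held by Method I at stage $i$ satisfies*

$$\limsup_{i\to\infty}\|y^{(i)}-x^{(i)}\|\le\frac{C\kappa}{m^2g_1}\big(\sigma+g_1^2m^2\sigma'\big).$$

*Proof.* Let $h\ge1$, and measure $e$ from the solution of the first system in the window. The motion does not affect $r_0$ or $d$. It changes each $p_j$ by at most $3h(\sigma'+\eta\sigma)$. By (6), it therefore changes $\nu^4z$ by at most $3h\alpha(\nu^2\sigma'+\alpha\sigma)$. The solution itself moves by at most $6h\sigma$.

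By (16), the error at the start of the next window has norm at most

$$\Big(1-\frac{h^2m^2}{160\kappa}\Big)\|e\|+Ch(\sigma+\nu^2\sigma').$$

Summing the geometric series gives the bound at the start of each window. Within a window the error grows by at most $6h\sigma\le C\kappa\sigma/(m^2g_1)$. If $h=0$, the same argument applies to single stages of the restarted method. $\square$

*Case 2.* All the matrices are close to one another. In the next two lemmas, $\rho\le1$ and $M$ are as in (8), and $C_0\ge252$. We write $\|v\|_M^2=v^TMv$ and $\|f\|_*^2=f^TM^{-1}f$.

**LEMMA 3.4.** *The call $d=\mathrm{Solve}_k(f)$ uses at most $7k/\sqrt\rho$ products, and*

$$\|d-M^{-1}f\|_M\le(2^{-k}+6\Delta/\rho)\|f\|_* .$$

*Proof.* We have $6/\sqrt\rho\le\nu\le7/\sqrt\rho$ and $\Delta/\rho\le1/252$. Apply Lemma 3.1 with $M$ in place of $A$ and with $\eta=\Delta$. For an input $r$ we have $D\le\|r\|_*/\sqrt\rho$. So a sweep approximates $M^{-1}r$ in the $M$-norm to within $(1/4+63\Delta/\rho)\|r\|_*\le\|r\|_*/2$.

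Let $a$ be the $M$-norm error before a round, and assume inductively that $a\le\|f\|_*$. The computed residual differs from $f-Md$ by at most $(\Delta/\rho)\|d\|_M\le2(\Delta/\rho)\|f\|_*$ in the norm $\|\cdot\|_*$. The error after the round is therefore at most $a/2+3(\Delta/\rho)\|f\|_*$. Iterating this bound proves the lemma. $\square$

The next lemma shows that the recursion doubles the lower spectral bound at each level, with only a constant loss overall. It does not require $\Delta$ to be small compared with $1/\kappa$.

**LEMMA 3.5.** *Let $G$ be returned by a call $G_j(y)$ with $0\le j\le J$. Let $A'$ be the first matrix used in that call, and let $e=y-x$. Then*

$$2G^Te\ge(1+\theta_j)\|G\|_*^2+\gamma_j\big(e^TA'e+2^j\kappa^{-1}\|e\|^2\big),\tag{18}$$

*where $\gamma_0=1/4$ and $\gamma_j=\gamma_{j-1}(1-\theta_{j-1}/2)/(1+\theta_j)$. Moreover, $\gamma_J\ge\gamma:=\exp(-16)/4$.*

*Proof.* We have $\theta_j\le1$ and $\sum_j\theta_j\le8$, which gives the last assertion.

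For $j=0$ we have $G=A'e/2$. Since $A'\preceq M$, we get $(1+\theta_0)\|G\|_*^2\le e^TA'e/2$. Then (18) follows from $A'\succeq\kappa^{-1}I$.

For $j\ge1$, use the notation of (9) and put $\theta=\theta_{j-1}$, $a=\|G'\|_*$, and $b=\|G''\|_*$. Lemma 3.4 gives $\|d-M^{-1}G'\|_M\le\theta a/2$. Hence

$$2(G'')^Td\ge2(G'')^TM^{-1}G'-\frac\theta2(a^2+b^2),\qquad\|d\|^2\le\frac{4a^2}\rho .\tag{19}$$

We also have $\|e-d\|^2\ge(1-\theta)\|e\|^2-\|d\|^2/\theta$. Since $\gamma_{j-1}\le1/4$ and $\theta^2\ge2^{j-J}\ge2^j/(\kappa\rho)$, it follows that

$$\gamma_{j-1}\frac{2^{j-1}}\kappa\|e-d\|^2\ge(1-\theta)\gamma_{j-1}\frac{2^{j-1}}\kappa\|e\|^2-\frac\theta2a^2 .\tag{20}$$

Write $(G'+G'')^Te=(G')^Te+(G'')^T(e-d)+(G'')^Td$. Apply the induction hypothesis to the first two terms, discarding the nonnegative matrix term of the second call. Then use (19) and (20). The surplus $\theta(a^2+b^2)$ absorbs both losses, and we obtain

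$$2(G'+G'')^Te\ge\|G'+G''\|_*^2+\gamma_{j-1}\big(e^TA'e+(1-\theta/2)\,2^j\kappa^{-1}\|e\|^2\big).$$

Division by $1+\theta_j$ gives (18). $\square$

**THEOREM 3.6.** *Assume (2) and a common solution. If $C_0$ and $k_0$ are sufficiently large, Method II reaches relative error $\varepsilon$ within*

$$\frac Cm\Big(\sqrt\kappa+\kappa\sqrt{\Delta\log_2\kappa}\Big)\log\frac1\varepsilon$$

*stages.*

*Proof.* If $\rho>1$, the bound for the restarted method suffices. Let $\rho\le1$. By Lemma 3.1 with $A=A^{(1)}$, the initial sweep leaves an error with

$$\|e\|_M\le(\sqrt2/\nu+9\nu\Delta+4\sqrt\rho)\|x\|\le C\sqrt\rho\,\|x\| .$$

Consider one step (10), with $G=G_J(y)$. Since $2^J/\kappa\ge\rho/2$ and $\Delta\le\rho/4$, the last bracket in (18) is at least $\|e\|_M^2/4$. As $\theta_J=1$, (18) yields

$$\|G\|_*\le\|e\|_M,\qquad\|e-M^{-1}G\|_M^2\le(1-\gamma/4)\|e\|_M^2 .$$

Choose $k_0$ and $C_0$ so that $2^{-k_0}+6/C_0\le\gamma/16$. By Lemma 3.4, the step then multiplies $\|e\|_M$ by at most $1-\gamma/16$. Since $\|e\|\le\|e\|_M/\sqrt\rho$, a total of $C\log(1/\varepsilon)$ steps suffices.

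The number $P_j$ of products in a call of $G_j$ satisfies $P_0=1$ and $P_j\le2P_{j-1}+7(j+1)/\sqrt\rho$. Thus one step uses at most $C2^J/\sqrt\rho\le C\kappa\sqrt\rho$ products. Each stage supplies $m$ of them. $\square$

Theorems 3.2 and 3.6 together give the upper bound in (4).

## 4. Worst-case examples

Given a sequence (1), let $F_0=\{0\}$ and

$$F_i=\sum_{k=0}^m(A^{(i)})^k\big(F_{i-1}+\operatorname{span}\{b^{(i)}\}\big).$$

A method that only combines right-hand sides and earlier products has its output after stage $s$ in $F_s$. The following lemma extends this limitation to all methods. Its proof adapts the Krylov simulation argument of [3, 12] to several matrices. We denote by $\mathbf e_k$ the $k$th coordinate vector.

**LEMMA 4.1.** *Let $x\in\mathbb R^n$ and $K=4n(ms+1)$. For every randomized method there is an orthogonal $U$ of order $nK$ with the following property. On the data $U(A^{(i)}\otimes I_K)U^T$ and $U(b^{(i)}\otimes\mathbf e_1)$, the output $y$ after stage $s$ satisfies*

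$$\|y-U(x\otimes\mathbf e_1)\|\ge\tfrac12\operatorname{dist}(x,F_s)$$

*with probability at least $2/3$.*

*Proof.* Fix the method's random choices and draw $U$ from the Haar measure. We reveal $U$ on a growing subspace $Y$, initially $\{0\}$. Given what has been revealed, $U$ is a uniformly distributed isometry from $Y^\perp$ onto $(UY)^\perp$.

At the start of stage $i$, add $b^{(i)}\otimes\mathbf e_1$ to $Y$. Suppose that the method names a vector $v\notin UY$, as a query or as its output. The normalized component of $v$ orthogonal to $UY$ has a preimage that is uniform on the unit sphere of $Y^\perp$. We can generate this preimage by projecting a fresh standard Gaussian vector onto $Y^\perp$ and normalizing. Adding that Gaussian vector to $Y$ then ensures $U^Tv\in Y$. To answer any query $v$, add $(A^{(i)}\otimes I_K)U^Tv$ to $Y$.

At most $ms+1$ independent Gaussian vectors are needed, and we draw them in advance. Split each into $n$ blocks in $\mathbb R^K$, and let $Z$ be the span of all the blocks. The space $\mathbb R^n\otimes Z$ is invariant under every $A^{(i)}\otimes I_K$. Induction over the queries therefore gives

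$$U^Ty\in F_s\otimes\mathbf e_1+\mathbb R^n\otimes Z .$$

Projecting onto $F_s^\perp\otimes Z^\perp$ shows that the error is at least $\operatorname{dist}(x,F_s)\operatorname{dist}(\mathbf e_1,Z)$. The squared length of the projection of $\mathbf e_1$ onto $Z$ has mean $1/4$. By Markov's inequality, $\operatorname{dist}(\mathbf e_1,Z)\ge1/2$ with probability at least $2/3$. Averaging over the method's random choices and then fixing a suitable $U$ completes the proof. $\square$

This transformation preserves (2) and (17). It remains to find sequences for which $F_s$ stays far from the solution. Let $\mathcal E_k=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$.

*Example 1* (a fixed matrix). This is the classical chain construction; cf. [9]. Let $a=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $x_k=a^k$. Let $B$ be lower bidiagonal, with $1$ on the diagonal and $-a$ below it. Put $A^{(i)}=B^TB/(1+a)^2$ for all $i$.

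The singular values of $B$ lie in $[1-a,1+a]$, so (2) holds. Also $A^{(i)}x\in\mathcal E_1$, so $F_s\subset\mathcal E_{ms+1}$. Since $\log(1/a)\le4/\sqrt\kappa$, for large enough $n$ we have

$$\operatorname{dist}(x,F_s)\ge\tfrac12\exp(-8ms/\sqrt\kappa)\,\|x\| .\tag{21}$$

*Example 2* (a moving front). Here the single direction of low energy recedes as fast as a method can approach it. Choose an integer $h\ge1$, a ramp length $\ell\in\{1,h\}$, and a number $L\ge4W$, where $W=2hm$. Put

$$\rho=2/W^2,\qquad N_i=2m(h+i),\qquad x_k=\exp(-k/L).$$

Let $n$ be the least multiple of $2m$ with $n\ge N_s+L$. Define the tridiagonal matrix $T$ by

$$v^TTv=\frac18\sum_{k<n}\big(v_{k+1}-\exp(-1/L)\,v_k\big)^2 .$$

Then $Tx=0$ and $0\preceq T\preceq I/2$.

Divide the indices into periods of length $2m$, and call the first $m$ indices of period $j$ *tooth* $j$. At stage $i$, let $\Psi=\operatorname{diag}(\psi_k)$ and $\Phi=\operatorname{diag}(\phi_k)$ vanish off the teeth. On tooth $j$, set

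$$\psi_k=\min\Big\{1,\frac{(h+i+1-j)_+}\ell\Big\},\qquad\phi_k=\min\Big\{1,\frac{(j-h-i)_+}\ell\Big\}.$$

Thus $\Psi$ is supported on $k\le N_i-m$, and $\Phi$ on $k>N_i$. For $1\le i\le s$, define

$$A^{(i)}=T+\rho\Big(\Psi+\Phi-\frac{\Phi xx^T\Phi}{x^T\Phi x}\Big),\qquad b^{(i)}=A^{(i)}x=\rho\Psi x .\tag{22}$$

**LEMMA 4.2.** *The sequence (22) has the following properties.*

(a) $(C_1WL)^{-1}I\preceq A^{(i)}\preceq I$, *where $C_1\ge1$ is an absolute constant.*

(b) $\|A^{(i)}-A^{(j)}\|\le\rho$ *for all $i,j$. Consecutive matrices differ by at most $\rho\sqrt{20m/L}$ if $\ell=1$, and by at most $C\rho/h$ if $\ell=h$.*

(c) $\operatorname{dist}(x,F_s)\ge\frac12\exp(-2ms/L)\,\|x\|$.

*Proof.* By the Cauchy–Schwarz inequality, the bracket in (22) lies between $0$ and $I$. Since $\rho\le1/2$, this proves the upper bound in (a) and the first assertion of (b). Write $N=N_i$ and $\Lambda=Lx_N^2$, and note that $\sum_{k>N}x_k^2\le\Lambda$.

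(a) Put $v_k=x_kf_k$, and let $\bar f$ be the mean of $f$ with weights $\phi_kx_k^2$. Then $Q=v^TA^{(i)}v$ equals

$$\frac18\sum_{k<n}x_{k+1}^2(f_{k+1}-f_k)^2+\rho\sum_k\psi_kx_k^2f_k^2+\rho\sum_k\phi_kx_k^2(f_k-\bar f)^2 .$$

Partition each of the ranges $k\le N$ and $k>N$ into cells of whole periods, with lengths in $[W,2W)$. Within a cell, the numbers $x_k^2$ differ by a factor of at most $\exp(1)$. Let $Q_{\mathcal I}$ be the sum of the terms of $Q$ that involve only indices in the cell $\mathcal I$.

A cell $\mathcal I$ on the left contains at least $h$ teeth, so $\sum_{\mathcal I}\psi_k\ge m(h+1)/2\ge W/4$. Compare $f_k$ with each $f_l$ in the cell, and average with weights $\psi_l$. For $k\in\mathcal I$ this gives

$$f_k^2\le\frac8W\sum_{l\in\mathcal I}\psi_lf_l^2+4W\sum_{l,\,l+1\in\mathcal I}(f_{l+1}-f_l)^2 .$$

Hence $x_k^2f_k^2\le CWQ_{\mathcal I}$. On the right, the same argument gives $x_k^2(f_k-\bar f)^2\le CWQ_{\mathcal I}$. Summing over all $k$, we find

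$$\sum_{k\le N}x_k^2f_k^2+\sum_{k>N}x_k^2(f_k-\bar f)^2\le CW^2Q .$$

Apply the pointwise bounds at $k=N$ and $k=N+1$ to the identity

$$\bar f=f_N+(f_{N+1}-f_N)-(f_{N+1}-\bar f).$$

Its middle term is controlled by $Q$ itself, so $x_N^2\bar f^{\,2}\le CWQ$. Consequently

$$\|v\|^2\le CW^2Q+2\Lambda\bar f^{\,2}\le C_1WLQ .$$

(b) Let $u=\Phi x$ and $\chi=x^T\Phi x$, and use primes for stage $i+1$. At both stages, $\phi_k=1$ on all teeth beyond $N+W$. The interval $(N+W,N+L]$ contains at least $3L/8$ such indices, each with $x_k^2\ge\exp(-2)x_N^2$. Hence $\chi,\chi'\ge\Lambda/20$.

If $\ell=1$, then $\Psi+\Phi$ does not depend on $i$, and $uu^T/\chi$ is an orthogonal projector. The vector $u'$ is $u$ with one tooth deleted. The two projectors differ in norm by the sine of the angle between $u$ and $u'$. Its square is at most $mx_N^2/\chi\le20m/L$.

If $\ell=h$, then $\Psi$ and $\Phi$ each change by at most $1/h$. Moreover,

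$$\|u\|,\|u'\|\le\sqrt\Lambda,\qquad\|u-u'\|\le\sqrt\Lambda/h,\qquad|\chi-\chi'|\le\Lambda/h .$$

So the rank-one term changes by at most $440/h$.

(c) We have $b^{(i)}\in\mathcal E_{N_i-m}$ and $N_{i-1}\le N_i-m$. The rank-one term in (22) annihilates $\mathcal E_{N_i}$, so $A^{(i)}\mathcal E_k\subset\mathcal E_{k+1}$ for $k\le N_i$. By induction, $F_i\subset\mathcal E_{N_i}$. Since $N_s=W+2ms$ and $n-N_s\ge L$,

$$\frac{\operatorname{dist}(x,F_s)}{\|x\|}\ge\sqrt{1-\exp(-2)}\,\exp(-N_s/L)\ge\tfrac12\exp(-2ms/L).\qquad\square$$

**THEOREM 4.3.** *Let $g=\max\{g_1,g_2\}$ and $\tau=\kappa/(m^2g)$. The following hold for every randomized method.*

(a) *For each $s\ge1$ there is an input satisfying (2), with a common solution $x\ne0$, on which the error after stage $s$ is at least $\frac14\exp(-Cs/\tau)\|x\|$ with probability at least $2/3$. Hence $S\ge c\,\tau\log(1/\varepsilon)$.*

(b) *For each $s\ge\tau$ and $\sigma>0$ there is an input satisfying (2), with $\|x^{(1)}\|\le\sigma$ and $\|x^{(i+1)}-x^{(i)}\|\le\sigma$, on which the error after stage $s$ is at least $c\,\tau\sigma$ with probability at least $2/3$. If $gm\le c\sqrt\kappa$, this input also satisfies (17) with $\sigma'=\sigma/(gm)^2$.*

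*Proof.* (a) Let $h=\lceil C_2g\rceil$ with a large constant $C_2$, and put $W=2hm$ and $L=\kappa/(C_1W)$. If $L<4W$, then $gm\ge c\sqrt\kappa$, so $m/\sqrt\kappa\le C/\tau$. In this case we use Example 1.

Suppose that $L\ge4W$. Then $g<\sqrt\kappa/m$, so (3) gives

$$g^3m^2(\delta+\kappa\delta^2)\ge1,\qquad g^2m^2\Delta\ge1 .$$

We use Example 2. By Lemma 4.2, its eigenvalues lie in $[1/\kappa,1]$, and any two of its matrices differ by at most $\rho\le\Delta$. Its consecutive differences satisfy

$$\kappa\|A^{(i+1)}-A^{(i)}\|^2\le\frac{10C_1}{h^3m^2}\quad(\ell=1),\qquad\|A^{(i+1)}-A^{(i)}\|\le\frac C{h^3m^2}\quad(\ell=h).$$

On the other hand, $\max\{\delta,\kappa\delta^2\}\ge C_2^3/(2h^3m^2)$. Take $\ell=1$ if $\delta\ge1/\kappa$, and $\ell=h$ otherwise. For large $C_2$, the sequence then satisfies (2). Also $2m/L\le C/\tau$.

In both cases $\operatorname{dist}(x,F_s)\ge\frac12\exp(-Cs/\tau)\|x\|$, by (21) or Lemma 4.2(c). Lemma 4.1 gives the error bound. Success with probability $1/2$ thus requires $\exp(-Cs/\tau)\le4\varepsilon\le\varepsilon^{1/3}$, which proves the bound on $S$.

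(b) Take the example from (a) with $s_0=\lceil\tau\rceil$ stages, and replace its $i$th solution by $i\sigma x/\|x\|$. Precede it by $s-s_0$ copies of its first matrix, with zero solutions. The final space $F_s$ is the same as the final space of the original example. Since $\tau\ge1$, Lemma 4.1 gives an error of at least

$$\tfrac14\exp(-Cs_0/\tau)\,s_0\sigma\ge c\,\tau\sigma .$$

If $gm\le c\sqrt\kappa$ with $c$ small, we are in Example 2. There $\|A^{(i)}x\|\le\rho\|x\|\le\|x\|/(gm)^2$. $\square$

This completes the proof of (4).

We remark that for $\ell=1$, each matrix in Example 2 arises from its predecessor by adding one rank-one matrix and subtracting another. This is the form of update in the sliding window computations of [1]. For methods confined to the spaces $F_i$, Lemma 4.1 is not needed. So when $\delta\ge1/\kappa$, the lower bound for such methods already holds with rank-two updates.

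## 5. Concluding remarks

For systems with a common solution whose matrices are available one at a time, we have found the worst-case value of sharing information. It is determined up to a constant factor under a bound on consecutive differences, and up to $\sqrt{\log\kappa}$ under a bound on all differences. We close with the scope of these results.

(i) The access model matters. If an earlier matrix can still be applied, the common solution can be computed from the first system alone. Also, our constants are large, the analysis assumes exact arithmetic, and no claim about practical speed is made.

(ii) For moving solutions and $\Delta=1$, Corollary 3.3 and Theorem 4.3(b) match when $g_1m\le c\sqrt\kappa$ and $\sigma'=\sigma/(g_1m)^2$. We have not determined the optimal tracking error for unrestricted motion. Nor do we know whether the factor $\sqrt{\log\kappa}$ in (4) is necessary.

(iii) Neither method computes inner products. If the $A^{(i)}$ are graph Laplacians satisfying (2) on the vectors of mean zero, the proofs of section 3 apply on that subspace. They give accelerated averaging over changing networks, under a spectral hypothesis rather than the edge-count hypotheses of [8]. Our lower bound is not claimed for Laplacians.
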